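\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\H{\mathcal{H}}
\def\T{\mathcal{T}}
\def\M{\mathcal{M}}
\def\Er{\mathcal{E}}
\def\one{\mathbf{1}}

\title{Distribution-free classification bounds for optimal transport domain adaptation with linear Monge mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unsupervised domain adaptation when the target features are the image of the source features under an unknown linear Monge mapping of $\R^d$. We prove that this problem is learnable in 0--1 loss with no assumption on the distribution or on the conditioning of the mapping. The key is an inequality with a sharp constant: after any linear Monge alignment, the probability that a halfspace changes its prediction is at most $d$ times a divergence between the aligned marginals, which can be estimated without labels. This yields the optimal rate $n^{-1/2}$ for semialgebraic classifiers, and universal consistency. We then characterize the families of affine shifts that are learnable in this sense. The linear Monge family is a maximal one, whereas for cubic Monge mappings in dimension three no procedure beats random guessing. For convolutional mappings we give a polynomial-time algorithm.
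\end{abstract}

\section{Introduction}

Optimal transport (OT) selects one mapping among all those that push a distribution onto another. For the quadratic cost this Monge mapping is the gradient of a convex function \cite{brenier}, and it is essentially the only such gradient \cite{mccann}. Because of this uniqueness, one can hope to recover a transformation of the data from unpaired samples.

\paragraph{Optimal transport in statistical learning.}
Monge mappings can be estimated in $L^2$ at rates that depend on their regularity and on the dimension \cite{hutter,divol}. Flamary, Lounici and Ferrari \cite{flf} treated the linear case. They showed that the estimator built from empirical means and covariances converges at rate $n^{-1/2}$ for sub-Gaussian distributions whose covariance spectra are bounded above and below.

\paragraph{Domain adaptation.}
In unsupervised domain adaptation, labels are observed in a source domain and predictions are needed in a target domain. The classical bounds \cite{bd,mansour} involve the source risk, a divergence between the feature marginals, and the error of the best classifier for both domains jointly. The last term cannot be estimated from the data and cannot be dropped in general \cite{bdimp}. Aligning the marginals may even increase it \cite{zhao}. It remains present in Wasserstein bounds \cite{redko} and in recent refinements \cite{stav}.

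\paragraph{Optimal transport for domain adaptation (OTDA).}
Courty et al.\ \cite{courty} proposed to model the shift as a Monge mapping that preserves labels. For linear mappings, \cite{flf} deduced convergence to the Bayes risk for a Lipschitz loss and a Lipschitz predictor. That analysis has been carried over to learned representations \cite{struck}, and its convolutional variant is used on biosignals \cite{gnass}. Other works study the identifiability of the shift \cite{vega,shrestha,britos} or propose empirical diagnostics for affine alignment \cite{khazem}.

The analysis of \cite{flf} controls how far points are displaced, and this does not control the classification error. Take $X\sim\frac12\delta_0+\frac12\mathcal N(0,1)$, the label $\one\{X>0\}$, and no shift at all. The assumptions of \cite[Theorem 1]{flf} hold. Yet by symmetry the moment estimator sends $0$ to a positive number with probability tending to $1/2$, and the Bayes rule then misclassifies half of the target. We ask whether the Monge assumption \emph{alone} makes classification possible, uniformly over all distributions. To our knowledge no guarantee of this kind was known for $d\ge2$.

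\paragraph{Contributions.}
\begin{itemize}
\item We bound the prediction changes caused by any linear Monge alignment in terms of the marginals alone, with the optimal constant (Theorem~\ref{th:ineq}).
\item We deduce distribution-free bounds in 0--1 loss and universal consistency (Theorems~\ref{th:conc} and~\ref{th:da}). For halfspaces, $O(d^3/\varepsilon^2)$ unlabeled points suffice for excess risk $\varepsilon$, and $\Omega(d^2/\varepsilon^2)$ are necessary (Theorem~\ref{th:low}).
\item We determine exactly which affine families are learnable, and show that learnability fails for Monge mappings of degree three (Theorem~\ref{th:which}).
\item For convolutional mappings, we transfer a halfspace in polynomial time, with logarithmic dependence on the margin (Theorem~\ref{th:algo}).
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{s:map} concerns the estimation of the mapping, Section~\ref{s:da} domain adaptation and its limits, and Section~\ref{s:conv} the algorithm. All proofs are in Section~\ref{s:proofs}.

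\paragraph{Definitions and notations.}
Let $\M$ be the set of linear Monge mappings $x\mapsto Ax+c$ on $\R^d$, with $A$ symmetric positive definite. Fix a degree $p\ge1$ and put $N=\binom{d+p}{p}-1$, so that $N=d$ when $p=1$. For a polynomial $f$, write $\chi_f=\one\{f>0\}$. The class $\H_{k,p}$ consists of all Boolean functions of $\chi_{f_1},\dots,\chi_{f_k}$, where $\deg f_i\le p$. Thus $\H_{1,1}$ is the class of halfspaces, and every decision tree or ReLU network classifier lies in some $\H_{k,1}$. We set
\[
\Delta(\mu,\nu)=\sup_{\deg f,\,\deg g\le p}\big|\mu(\chi_f\ne\chi_g)-\nu(\chi_f\neq\chi_g)\big|.
\]
Up to a factor $2$, this is the $\H\Delta\H$-divergence of \cite{bd} for polynomial thresholds. It satisfies the triangle inequality and is at most the total variation distance $\mathrm{TV}$. It is unchanged when both measures are pushed forward by the same invertible affine map. We write $|\cdot|$ for the Euclidean norm, $C$ for absolute constants, and $\vee,\wedge$ for maximum and minimum.

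\section{Distribution-free Monge mapping estimation and concentration}\label{s:map}

\paragraph{Comparing two mappings.}
Call an affine map \emph{positive} if all complex eigenvalues of its linear part lie in $(0,\infty)$. Call a family $\T$ of invertible affine maps \emph{admissible} if $S^{-1}\circ T$ is positive for all $S,T\in\T$. The family $\M$ is admissible, because $A^{-1}B$ is similar to $A^{-1/2}BA^{-1/2}$.

\begin{theorem}\label{th:ineq}
For every positive affine map $U$, every probability measure $\mu$ on $\R^d$ and every $h\in\H_{k,p}$,
\begin{equation}\label{eq:ineq}
\mu(h\circ U\ne h)\le kN\,\Delta(\mu,U_\#\mu).
\end{equation}
For all $d,k,p$, there are $\mu$, $h$ and a diagonal $U\in\M$ for which both sides equal $1$.
\end{theorem}

The left side depends on the pairing of $x$ with $Ux$, which is never observed. The right side depends only on the two marginals. The proof exhibits a sum of $kN$ disagreement indicators that never increases along the orbits of $U$, and that drops whenever the prediction changes.

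\paragraph{Estimation bounds for the mapping.}
Let $\T$ be admissible, let $T\in\T$ be unknown, and let $\mu_2=T_\#\mu_1$. For $j=1,2$ we observe $n_j$ i.i.d.\ points, with empirical measure $\hat\mu_j$, from a law within total variation distance $\eta\ge0$ of $\mu_j$. Put $n=n_1\wedge n_2$. We use the minimum distance estimator
\begin{equation}\label{eq:est}
\hat T\in\operatorname*{argmin}_{S\in\T}\ \Delta(S_\#\hat\mu_1,\hat\mu_2).
\end{equation}
The objective takes finitely many values, so the minimum is attained. Any minimizer may be chosen, with outer expectations if the choice is not measurable. We measure the error of a mapping $S$ by
\[
D_h(S)=\mu_1\big(h\circ S^{-1}\circ T\ne h\big).
\]

\begin{theorem}\label{th:conc}
Let $\mu_1$ be any probability measure and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all $k\ge1$, $h\in\H_{k,p}$ and $S\in\T$,
\begin{align}
D_h(\hat T)&\le kN\Big(4\eta+C\sqrt{\tfrac{N+t}{n}}\Big),\label{eq:conc}\\
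D_h(S)&\le kN\Big(\Delta(S_\#\hat\mu_1,\hat\mu_2)+2\eta+C\sqrt{\tfrac{N+t}{n}}\Big).\label{eq:cert}
\end{align}
\end{theorem}

\subsection*{Comments}
\begin{itemize}
\item \textbf{Statistical performance.} The distribution may be singular, discrete or without moments. The mapping may be arbitrarily ill-conditioned, and it need not be identifiable. No margin is assumed and the two supports may be disjoint.
\item \textbf{Certification.} The right side of \eqref{eq:cert} uses no label, and $S$ may depend on the data. Within the model, it therefore certifies any Monge alignment, including the closed-form estimator of \cite{flf}.
\item \textbf{Origin of the arguments.} The estimator follows the minimum distance principle \cite{yatracos,dl}. The pointwise inequality behind Theorem~\ref{th:ineq} is a discrete form of the Budan--Fourier theorem, that is, of the variation diminishing property of nonnegative bidiagonal matrices \cite{karlin}. Sign counts are classical Lyapunov functions \cite{smillie}. The new step is to integrate such a count against the two marginals. The closest inequality we know in OT bounds the symmetric difference of Laguerre cells by the change in their masses \cite{bansil}.
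\end{itemize}

\section{Domain adaptation generalization bounds}\label{s:da}

\paragraph{Generalization bound for finite samples.}
Let $(X,Y)\sim\mathcal P_s$ take values in $\R^d\times\{0,1\}$, with $X\sim\mu_1$. As in \cite{courty,flf}, the target law $\mathcal P_t$ is that of $(T(X),Y)$. Write $R_s$ and $R_t$ for the misclassification probabilities. The two Bayes risks coincide, and we denote them by $R^*$. In addition to the unlabeled samples we observe $n_l$ i.i.d.\ pairs from $\mathcal P_s$.

\begin{theorem}\label{th:da}
Let $\T$ be admissible, $T\in\T$, and $\mathcal P_s$ arbitrary.
\begin{enumerate}
\item[(a)] For all $S\in\T$ and $h\in\H_{k,p}$,
\[
|R_t(h\circ S^{-1})-R_s(h)|\le kN\,\Delta(S_\#\mu_1,\mu_2).
\]
\item[(b)] Let $\H\subset\H_{k,p}$ have VC dimension at most $v\ge1$, and let $\hat h$ minimize the empirical source risk over $\H$. With probability at least $1-e^{-t}$,
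\[
R_t(\hat h\circ\hat T^{-1})\le\inf_{h\in\H}R_s(h)+C\sqrt{\tfrac{v+t}{n_l}}+kN\Big(4\eta+C\sqrt{\tfrac{N+t}{n}}\Big).
\]
\item[(c)] Let $\eta=0$ and $\H=\H_{k,1}$. There is a choice $k=k(d,n,n_l)$ such that, for every $\mathcal P_s$ and $T$, $R_t(\hat h\circ\hat T^{-1})\to R^*$ in probability as $n,n_l\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) is the classical bound of \cite{bd} without its joint error term, at the price of the factor $kN$. If $\H$ is invariant under invertible affine maps, as halfspaces are, the infimum in (b) is also the best \emph{target} risk in $\H$.

\paragraph{Lower bounds.}
We now give the learner $\mathcal P_s$ exactly, together with $n$ i.i.d.\ points from a law within $\eta$ of $\mu_2$. It may output any classifier, possibly at random. Let $\Er(\T,\H,n,\eta)$ be the minimax expected target risk, where the supremum is over $T\in\T$, over the sampling law, and over all $\mathcal P_s$ with $Y=h(X)$ for some $h\in\H$.

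\begin{theorem}\label{th:low}
For all $d,k,p,n\ge1$ and $\eta\in[0,1]$,
\[
\Er(\M,\H_{k,p},n,\eta)\ge\tfrac1{40}\Big(1\wedge kN\big(n^{-1/2}\vee\eta\big)\Big).
\]
\end{theorem}

The dependence of \eqref{eq:conc} on $n$ and $k$ is therefore optimal, and so is the whole term $kN\eta$ up to a constant. A factor $\sqrt N$ separates the two bounds in the sampling term.

\paragraph{Which shifts can be learned?}
By Theorem~\ref{th:conc}, $\Er(\T,\H_{1,1},n,0)\le Cd^{3/2}n^{-1/2}$ for every admissible family. For every other affine family the risk does not tend to zero.

\begin{theorem}\label{th:which}
\begin{enumerate}
\item[(a)] Let $\T$ be a family of invertible affine maps. Suppose that, for some $S,T\in\T$, the linear part of $S^{-1}\circ T$ has an eigenvalue of argument $\vartheta\in(0,\pi]$. Then $\Er(\T,\H_{1,1},n,0)\ge\vartheta/(2\pi)$ for every $n$.
\item[(b)] No admissible family strictly contains $\M$.
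\item[(c)] Let $d\ge3$, and let $\M_3$ be the set of gradients of strongly convex polynomials of degree at most $4$. Then $\Er(\M_3,\H_{1,1},n,0)=1/2$ for every $n$.
\end{enumerate}
\end{theorem}

A convex polynomial of degree at most three is quadratic, so (c) concerns the nonlinear polynomial Monge mappings of lowest degree. They form a finite-dimensional family, and each is identifiable on the support of $\mu_1$ by \cite{mccann}. These two properties are thus not enough for distribution-free adaptation.

\section{Convolutional Monge mapping in polynomial time}\label{s:conv}

We do not know how to compute \eqref{eq:est} in time polynomial in $d$. For signals and images, \cite{flf} proposed to take for $T$ a positive definite circular convolution. Such a mapping is diagonal in the real Fourier basis, and in this case there is an efficient method. We count arithmetic operations, comparisons and evaluations of elementary functions on real numbers.

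\begin{theorem}\label{th:algo}
Let $T(x)=Ax$, where $A$ is diagonal with unknown positive entries in a known orthonormal basis. Let $\mu_1$ be arbitrary and $\mu_2=T_\#\mu_1$. Let $h=\chi_f$, where $f(x)=w\cdot x+w_0$ and $|w|^2+w_0^2=1$. Given $f$ and $\varepsilon,\gamma,\beta\in(0,\frac12)$, an algorithm using
\[
\mathrm{poly}\big(d,\ 1/\varepsilon,\ \log(1/\gamma),\ \log(1/\beta)\big)
\]
operations and samples from $\mu_1$ and $\mu_2$ returns a halfspace $g$ such that, with probability at least $1-\beta$,
\[
\mu_1(g\circ T\ne h)\le\varepsilon+\mu_1\big(|x|>1/\gamma\ \text{ or }\ |f(x)|<\gamma\big).
\]
\end{theorem}

The same quantity bounds $R_t(g)-R_s(h)$. The cost does not depend on $A$, and the margin may be exponentially small, whereas a Lipschitz argument pays a power of $1/\gamma$. A function of $k$ halfspaces is transferred by $k$ runs.

The algorithm maintains an ellipsoid containing the logarithm of the frequency response. While the ellipsoid leaves many predictions undecided, a smoothed sign count provides a linear measurement that shrinks it. The number of rounds is bounded by the determinant argument familiar from the ellipsoid method.

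\section{Conclusion}

The linear Monge assumption suffices by itself for domain adaptation in 0--1 loss. The property responsible for this is the positive spectrum of the quotients $S^{-1}\circ T$, which is also necessary among affine families. Two questions remain open. The unlabeled sample complexity for halfspaces lies between $d^2/\varepsilon^2$ and $d^3/\varepsilon^2$, and we have not closed this gap. Our efficient algorithm uses commutativity, and we do not know whether one exists for all of $\M$.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{th:ineq}}

For a linear form $\ell$ on a real vector space, put $\theta_\ell(y,y')=|\one\{\ell(y)>0\}-\one\{\ell(y')>0\}|$.

\begin{lemma}\label{lem:poly}
Let $L$ be a linear operator and $\lambda_1,\dots,\lambda_m>0$. Given $z_0$, set $z_j=(L-\lambda_jI)z_{j-1}$, and assume that $Lz_m=z_m$. Then for every $\ell$,
\[
\theta_\ell(z_0,Lz_0)\le\sum_{j=1}^m\theta_\ell(z_{j-1},z_j)-\sum_{j=1}^m\theta_\ell(Lz_{j-1},Lz_j).
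\]
\end{lemma}

\begin{proof}
We have $Lz_{j-1}=\lambda_jz_{j-1}+z_j$. If $\ell(z_{j-1})$ and $\ell(z_j)$ are both positive, or both nonpositive, then so is $\ell(Lz_{j-1})$. This gives the equality below, and the triangle inequality gives the next line:
\begin{align*}
\theta_\ell(z_{j-1},z_j)&=\theta_\ell(z_{j-1},Lz_{j-1})+\theta_\ell(Lz_{j-1},z_j)\\
&\ge\theta_\ell(z_{j-1},Lz_{j-1})+\theta_\ell(Lz_{j-1},Lz_j)-\theta_\ell(z_j,Lz_j).
\end{align*}
Sum over $j$. The first and last terms telescope, and $\theta_\ell(z_m,Lz_m)=0$.
\end{proof}

\paragraph{The inequality.}
Let $Lf=f\circ U$ act on polynomials of degree at most $p$. This operator preserves the filtration by degree, and acts on each graded piece as a symmetric power of the linear part of $U$. Its eigenvalues $\lambda_1,\dots,\lambda_N$ on the quotient by the constants are therefore products of eigenvalues of that linear part, and so are positive.

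Set $f_0=f$ and $f_j=(L-\lambda_jI)f_{j-1}$. By the Cayley--Hamilton theorem $f_N$ is constant, so $Lf_N=f_N$. Let $W_j=\{\chi_{f_{j-1}}\ne\chi_{f_j}\}$. Lemma~\ref{lem:poly}, with $\ell$ the evaluation at $x$, gives
\[
\one\{\chi_f(Ux)\ne\chi_f(x)\}\le\sum_{j=1}^N\big(\one_{W_j}(x)-\one_{W_j}(Ux)\big).
\]
After integration against $\mu$, each term on the right is at most $\Delta(\mu,U_\#\mu)$. If $h(Ux)\ne h(x)$, then one of the $k$ indicators defining $h$ differs at $x$ and $Ux$. A union bound proves \eqref{eq:ineq}.

\paragraph{Sharpness.}
Let $U_0$ be the diagonal matrix of the first $d$ primes, and let $x_j=U_0^j(1,\dots,1)$ for $j\in\mathbb Z$.

\begin{lemma}\label{lem:alt}
For every integer $a$ there is $h\in\H_{k,p}$ such that $h(x_j)\ne h(x_{j-1})$ for $j=a+1,\dots,a+kN$.
\end{lemma}

\begin{proof}
Along the orbit, the monomials of degree at most $p$ take the values $\lambda^j$ for $N+1$ distinct numbers $\lambda>0$. By Descartes' rule for exponential sums, a nonzero combination of the functions $\tau\mapsto\lambda^\tau$ has at most $N$ real zeros, counted with multiplicity. Given $N$ distinct points, some nonzero combination vanishes at all of them. It then changes sign exactly at these points. Split $a+\frac12,\dots,a+kN-\frac12$ into $k$ groups of size $N$, and let $f_1,\dots,f_k$ be the corresponding polynomials. Take for $h$ the parity of $\chi_{f_1},\dots,\chi_{f_k}$.
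\end{proof}

Take $a=0$ and $\mu$ uniform on $x_0,\dots,x_{kN-1}$. The left side of \eqref{eq:ineq} is $1$, and $\Delta\le\mathrm{TV}=1/(kN)$, so equality holds. \qed

\subsection{Proof of Theorem~\ref{th:conc}}

We use the VC inequality \cite[Chapters 2--4]{dl}. For a class of sets of VC dimension at most $v\ge1$, empirical frequencies from $n$ points are uniformly within $C\sqrt{(v+t)/n}$ of their expectations, with probability at least $1-e^{-t}$.

The sets $\{f>0\}$ have VC dimension at most $N+1$. By Sauer's lemma, their pairwise symmetric differences have VC dimension at most $CN$. Hence, with probability at least $1-e^{-t}$,
\[
\xi:=\Delta(\hat\mu_1,\mu_1)+\Delta(\hat\mu_2,\mu_2)\le2\eta+C\sqrt{(N+t)/n}.
\]
For $S\in\T$, Theorem~\ref{th:ineq} applied to $U=S^{-1}\circ T$ and the affine invariance of $\Delta$ give
\begin{equation}\label{eq:pop}
D_h(S)\le kN\,\Delta(S_\#\mu_1,\mu_2)\le kN\big(\Delta(S_\#\hat\mu_1,\hat\mu_2)+\xi\big).
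\end{equation}
This is \eqref{eq:cert}. Since $\Delta(\hat T_\#\hat\mu_1,\hat\mu_2)\le\Delta(T_\#\hat\mu_1,\hat\mu_2)\le\xi$, we also obtain \eqref{eq:conc}. \qed

\subsection{Proof of Theorem~\ref{th:da}}

We have $R_t(h\circ S^{-1})=\mathbb P(h(S^{-1}TX)\ne Y)$, so $|R_t(h\circ S^{-1})-R_s(h)|\le D_h(S)$. Part (a) follows from the first inequality in \eqref{eq:pop}. For (b), apply \eqref{eq:conc}, which is uniform in $h$, and bound $R_s(\hat h)-\inf_\H R_s$ by the VC inequality.

For (c), the classes $\H_{k,1}$ are nested and have finite VC dimensions $v_k$. Their union contains the indicators of all finite unions of boxes, which approximate any Borel set in $\mu_1$-measure. Thus $\inf_{\H_{k,1}}R_s\to R^*$. Let $k\to\infty$ slowly enough that $v_k=o(n_l)$ and $k=o(\sqrt n)$, and apply (b). \qed

\subsection{Proof of Theorem~\ref{th:low}}

The following form of Le Cam's two-point method is used for all our lower bounds.

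\begin{lemma}\label{lem:orbit}
Let $S,T$ be Borel bijections, $U=S^{-1}\circ T$ and $x_j=U^jx_0$. Let $\mathcal P_s$ be the law of $(x_J,h(x_J))$, where $J$ has a finitely supported law $\nu$ on $\mathbb Z$. Let $\nu'$ be the law of $J+1$, and put
\[
\Gamma=\sum_j(\nu_j\wedge\nu_{j-1})\,\one\{h(x_j)\ne h(x_{j-1})\}.
\]
The target risks of any fixed classifier under the shifts $S$ and $T$ sum to at least $\Gamma$. Any procedure given $\mathcal P_s$ and $n$ target points has, under one of these shifts, expected risk at least $\frac\Gamma2\big(1-\mathrm{TV}(\nu^{\otimes n},\nu'^{\otimes n})\big)$.
\end{lemma}

\begin{proof}
Under $S$, the labeled point $(Sx_j,h(x_j))$ receives weight $\nu_j$. Since $Tx_{j-1}=Sx_j$, under $T$ the labeled point $(Sx_j,h(x_{j-1}))$ receives weight $\nu_{j-1}$. This proves the first claim. The two target samples are the images of $\nu^{\otimes n}$ and $\nu'^{\otimes n}$ under the same map. Integrating the first claim against the minimum of these two laws proves the second.
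\end{proof}

Take $S=\mathrm{id}$, $T=U_0$, and the orbit of Lemma~\ref{lem:alt}.

\paragraph{Sampling term.}
Let $m=2\lceil2\sqrt n\rceil$, so that $4\sqrt n\le m\le6\sqrt n$. Put $\nu_j=m^{-1}\cos^2(\pi j/2m)$ for $|j|\le m$. Summing over a full period gives $\sum_j\nu_j=1$ and $\sum_j\sqrt{\nu_j\nu_{j-1}}=\cos(\pi/2m)$. The usual bound on total variation by the Hellinger affinity yields
\[
\mathrm{TV}(\nu^{\otimes n},\nu'^{\otimes n})\le\sqrt{1-\cos^{2n}(\pi/2m)}\le\frac{\pi\sqrt n}{2m}\le\frac\pi8 .
\]
We have $\nu_j\ge1/(2m)$ for $|j|\le m/2$. Lemma~\ref{lem:alt} with $a=-m/2$ then gives $\Gamma\ge(kN\wedge m)/(2m)$. By Lemma~\ref{lem:orbit}, the risk is at least $0.15\,(1\wedge kN/m)\ge\frac1{40}(1\wedge kN/\sqrt n)$.

\paragraph{Contamination term.}
For $\eta>0$, let $m=\lceil1/\eta\rceil+1\le3/\eta$, let $\nu$ be uniform on $\{0,\dots,m-1\}$, and take $a=0$. The two target marginals are within $1/m\le\eta$ of each other, so the same sampling law is allowed under both shifts. The risk is then at least
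\[
\frac\Gamma2\ge\frac{kN\wedge(m-1)}{2m}\ge\frac{kN\eta}6\wedge\frac14 .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{th:which}}

Take $\nu$ uniform on $\{0,\dots,m-1\}$ in Lemma~\ref{lem:orbit}. If $h$ changes value $m'$ times along $x_0,\dots,x_{m-1}$, the risk is at least
\begin{equation}\label{eq:unif}
\frac{m'}{2m}\Big(1-\frac nm\Big).
\end{equation}

\paragraph{Part (a).}
Write $Ux=S^{-1}Tx=Bx+c$, and let $v^\top B=\lambda v^\top$ with $v\in\mathbb C^d\setminus\{0\}$ and $\arg\lambda=\vartheta$. As $\lambda\ne1$, the affine function $\zeta(x)=v^\top x+v^\top c/(\lambda-1)$ is well defined, and $\zeta\circ U=\lambda\zeta$. Choose $x_0$ with $\zeta(x_0)\ne0$. Rescale $v$ so that $\zeta(x_0)=e^{i\omega}$, where $\cos(j\vartheta+\omega)\ne0$ for all integers $j$.

For $f=\operatorname{Re}\zeta$ we get $f(x_j)=|\lambda|^j\cos(j\vartheta+\omega)$. Since $\vartheta\le\pi$, each step passes at most one zero of the cosine. Hence $\chi_f$ changes value at least $(m-1)\vartheta/\pi-1$ times. Let $m\to\infty$ in \eqref{eq:unif}.

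\paragraph{Part (b).}
Let the linear part $B$ of an invertible affine map fail to be symmetric positive definite. Its polar decomposition is $B=AO$, with $A$ symmetric positive definite and $O\ne I$ orthogonal. Then $A^{-1}B=O$ has an eigenvalue outside $(0,\infty)$.

\paragraph{Part (c).}
Random guessing has risk $1/2$. By \eqref{eq:unif}, it suffices to construct for each $m$ two maps in $\M_3$ and an orbit along which a halfspace alternates $m$ times. We take $d=3$; further coordinates are handled by adding their squares to the potentials. The construction exploits the fact that a product of three positive definite matrices can have a negative eigenvalue \cite{ballantine}.

Write points as $(u,z)\in\R^2\times\R$, and let
\[
P_1=\begin{pmatrix}5&-7\\-7&10\end{pmatrix},\qquad
P_2=\begin{pmatrix}17&-13\\-13&10\end{pmatrix},\qquad
D(z)=\begin{pmatrix}1&0\\0&z\end{pmatrix}.
\]
Both $P_i$ are positive definite, and they map $(1,1)$ to $(-2,3)$ and $(4,-3)$ respectively. For $0<\kappa\le\frac12$ and $i=1,2$, set
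\begin{align*}
A_i(z)&=D(z)P_iD(z)+\kappa(1+z^2)I,\\
\Phi_i(u,z)&=\tfrac12u^\top A_i(z)u+K|u|^4+z^2/i+\kappa z^4.
\end{align*}
We have $A_i\succeq\kappa I$, $A_i''\succeq0$ and $\|A_i'(z)\|\le C\sqrt{1+z^2}$. The second derivative of $\Phi_i$ in the direction $(a,\tau)$ is thus at least
\[
\kappa|a|^2-2C\sqrt{1+z^2}\,|\tau||a||u|+4K|u|^2|a|^2+\big(\tfrac12+\kappa(1+z^2)\big)\tau^2 .
\]
For $K=C^2/\kappa$, this is at least $\kappa|a|^2+\tau^2/2$. So $T=\nabla\Phi_1$ and $S=\nabla\Phi_2$ belong to $\M_3$, and they are diffeomorphisms of $\R^3$.

The map $U=S^{-1}\circ T$ preserves the axis $u=0$. The orbit of $(0,1)$ is $(0,z_j)$, where $z_0=1$ and $z_{j+1}+4\kappa z_{j+1}^3=2z_j+4\kappa z_j^3$. The Hessians are block diagonal on the axis. Hence the differential of $U^j$ at $(0,1)$ maps $(u_0,0)$ to $(u_j,0)$, where
\[
A_2(z_{j+1})\,u_{j+1}=A_1(z_j)\,u_j .
\]
These recursions do not involve $K$, and their solutions are continuous at $\kappa=0$. Take $u_0=(1,1)$. At $\kappa=0$ the solution is $z_j=2^j$ and $u_j=(-\frac12)^j(1,2^{-j})$, since both sides of the last display then equal $(-\frac12)^j(-2,3\cdot2^j)$.

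Fix $\kappa>0$ so small that the first coordinate of $u_j$ has sign $(-1)^j$ for all $j\le m$. For small enough $\sigma>0$, the first coordinate of $U^j(\sigma u_0,1)$ has the same sign for all $j\le m$. \qed

\subsection{Proof of Theorem~\ref{th:algo}}

Work in the known basis, so that $A=\mathrm{diag}(e^{s_1},\dots,e^{s_d})$. Let $\mathcal C$ be the set of numbers $2^l\gamma/2$, $l\in\{0,1,\dots\}$, that are at most $4/\gamma$. For absolute constants $C_0$ and then $C_1$, chosen large enough below, put
\begin{gather*}
r=\frac{\gamma^2}4,\qquad \Lambda=C_0\,d\,|\mathcal C|,\qquad B=\Big\lceil C_1d\log\frac d{\varepsilon\gamma}\Big\rceil,\\
\delta=\frac{\varepsilon}{320\,d\Lambda\sqrt B},\qquad\rho=\frac\delta{\sqrt{2Bd}} .
\end{gather*}

\subsubsection{Initialization}

Cover $[\log(\gamma/2d),\log(1/\gamma)]$ by $m=O(\rho^{-1}\log(d/\gamma))$ intervals of the form $(a,a+\rho]$, and let $\alpha=\varepsilon/(14dm)$. For each coordinate $j$, let $F$ be the distribution function of $\log|x_j|$ under $\mu_1$. Under $\mu_2$ it is $F(\cdot-s_j)$. Let $\hat F$ and $\tilde F$ be their empirical versions. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} bounds the probability of a uniform error above $\alpha$ by $2e^{-2n\alpha^2}$. So $O(\alpha^{-2}\log(d/\beta))$ samples make all these errors at most $\alpha$, with probability at least $1-\beta/2$.

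If some interval satisfies $\hat F(a+\rho)-\hat F(a)\ge5\alpha$, let $q=\hat F(a)+5\alpha/2$. Then $\tilde F(a+s_j)<q<\tilde F(a+\rho+s_j)$. The $q$-quantile of $\tilde F$, minus $a$, is therefore within $\rho$ of $s_j$. We divide the $j$th target coordinate by the exponential of this estimate.

Otherwise every interval has probability at most $7\alpha$, so $\mu_1(\gamma/2d\le|x_j|\le1/\gamma)\le\varepsilon/(2d)$. We then set the $j$th coordinate to zero in both domains.

Finally, append a coordinate equal to $1$. Write $v=(w,w_0)$ and $M_u=\mathrm{diag}(u,0)$ for $u\in\R^d$. The processed source point is a vector $Z\in\R^{d+1}$. The processed target point has the law of $e^{M_s}Z$, for a new unknown $s$ with $\max_j|s_j|\le\rho$.

Call a processed point $z$ \emph{good} if $|v\cdot z|\ge\gamma/2$ and $|z|\le2/\gamma$. Outside a set of mass $\varepsilon/2$, the discarded coordinates of a point with $|x|\le1/\gamma$ contribute less than $\gamma/2$ to $f(x)$. If also $|f(x)|\ge\gamma$, then $z$ is good and $v\cdot z$ has the sign of $f(x)$. It therefore suffices to find $\hat s$ such that
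\begin{equation}\label{eq:goal}
\mathbb P\big(Z\text{ is good and }\operatorname{sign}(v\cdot e^{M_{s-\hat s}}Z)\ne\operatorname{sign}(v\cdot Z)\big)\le\varepsilon/2 .
\end{equation}
The output $g$ is the indicator of $v\cdot e^{-M_{\hat s}}y>0$, where $y$ is the processed target point.

\subsubsection{A norm adapted to the current uncertainty}

We maintain a list of fewer than $B$ constraints $|a_l\cdot s-b_l|\le1$ satisfied by $s$. Initially these are the $d$ constraints $|s_j/\rho|\le1$. In each round, let $G=\sum_la_la_l^\top$, let $\hat s$ minimize $\sum_l(a_l\cdot\hat s-b_l)^2$, and put $u=s-\hat s$. The vector $(a_l\cdot u)_l$ is an orthogonal projection of $(a_l\cdot s-b_l)_l$, so $u^\top Gu\le B$.

Let $u_1,\dots,u_d$ be the columns of $\sqrt B\,E$, where $EE^\top=G^{-1}$ is a Cholesky factorization, and let $M_i=M_{u_i}$. Then $u=\sum_it_iu_i$ with $\sum_it_i^2\le1$. Since $G\succeq\rho^{-2}I$, we have $\sum_i|u_i|^2\le Bd\rho^2=\delta^2/2$. Define $Q$ by
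\[
Q=vv^\top+r^2I+\delta^{-2}\sum_iM_iQM_i .
\]
The last term is a positive linear map of $Q$, of norm at most $1/2$. So there is a unique solution, and $r^2I\preceq Q\preceq4I$. As the $M_i$ are diagonal, $Q$ is computed entry by entry. With $|z|_Q^2=z^\top Qz$, we have
\begin{equation}\label{eq:Q}
\sum_i|M_iz|_Q^2=\delta^2\big(|z|_Q^2-(v\cdot z)^2-r^2|z|^2\big).
\end{equation}
In particular $|v\cdot z|\le|z|_Q$, the operator norms satisfy $\|M_i\|_Q\le\delta$, and $\|M_u\|_Q\le\delta$ by Cauchy--Schwarz.

Call a good point \emph{undecided} if $|v\cdot z|<|z|_Q/2$. Any other good point keeps its sign, because
\[
|v\cdot(e^{M_u}z-z)|\le(e^\delta-1)|z|_Q<|v\cdot z| .
\]
Thus \eqref{eq:goal} holds as soon as $Z$ is undecided with probability at most $\varepsilon/2$. For an undecided point, $r|z|\le|v\cdot z|<|z|_Q/2$, and \eqref{eq:Q} gives
\begin{equation}\label{eq:move}
\sum_i|M_iz|_Q\ge\delta|z|_Q/\sqrt2 .
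\end{equation}

\subsubsection{Smoothed sign counts}

For $c\in\mathcal C$, consider the Euclidean norm $|z|_c^2=|z|_Q^2+c^2z_{d+1}^2$. Let $\angle_c(y,y')=\pi\,\mathbb E\,\theta_\ell(y,y')$, where $\ell$ is a standard Gaussian linear form for this norm. For nonzero vectors this is their angle. Every $M_{u'}$ has zero last row, so $\|M_{u'}\|_c\le\|M_{u'}\|_Q$.

For each $i$, put $z^{(0)}=z$ and $z^{(j)}=(e^{M_i}-e^{u_{ij}}I)z^{(j-1)}$ for $j\le d$, where $u_{ij}$ is the $j$th entry of $u_i$. Define
\[
\varphi_i(z)=\sum_{c\in\mathcal C}\sum_{j=1}^d\angle_c\big(z^{(j-1)},z^{(j)}\big).
\]
The first $d$ coordinates of $z^{(d)}$ vanish, so it is fixed by $e^{M_i}$. Averaging Lemma~\ref{lem:poly} over $\ell$ gives, for every $z$,
\begin{equation}\label{eq:lyap}
\varphi_i(z)-\varphi_i(e^{M_i}z)\ge\sum_c\angle_c(z,e^{M_i}z)\ge0 .
\end{equation}

\paragraph{Response of undecided points.}
Let $z$ be undecided. Then $\gamma/2\le|z|_Q\le4/\gamma$, so some $c\in\mathcal C$ satisfies $c\le|z|_Q\le2c$. Put $z'=e^{M_i}z$. Both vectors have last coordinate $1$, so for $|\cdot|_c$ they span a parallelogram of area at least $c|z'-z|_Q$. Moreover $|z|_c\le\sqrt2|z|_Q$, $|z'|_c\le2|z|_Q$ and $|z'-z|_Q\ge|M_iz|_Q/2$. Bounding the angle below by its sine, we get $\angle_c(z,z')\ge|M_iz|_Q/(12|z|_Q)$. With \eqref{eq:move} and \eqref{eq:lyap},
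\begin{equation}\label{eq:resp}
\sum_i\big(\varphi_i(z)-\varphi_i(e^{M_i}z)\big)\ge\delta/20\qquad\text{for undecided }z .
\end{equation}

\paragraph{Smoothness.}
In any Euclidean space, the first two derivatives of $\tau\mapsto\angle(e^{\tau M}y,e^{\tau M}y')$ are bounded by $C\|M\|$ and $C\|M\|^2$, uniformly in $y,y'$. By the group property, it is enough to check this at $\tau=0$. If $y,y'$ are linearly dependent, the function is constant. Otherwise, choose an orthonormal basis of their span, and let $H(\tau)$ be the Gram matrix of its image under $e^{\tau M}$. With $e_\omega=(\cos\omega,\sin\omega)$, the angle equals
\[
\int_{\omega_0}^{\omega_1}\frac{\sqrt{\det H(\tau)}}{e_\omega^\top H(\tau)e_\omega}\,d\omega
\]
over a fixed interval of length less than $\pi$. The claim follows from $H(0)=I$, $\|H'(0)\|\le2\|M\|$ and $\|H''(0)\|\le4\|M\|^2$.

Diagonal matrices commute, so replacing $z$ by $e^{\tau M_{u'}}z$ replaces each $z^{(j)}$ by $e^{\tau M_{u'}}z^{(j)}$. For $C_0$ large enough we conclude that $0\le\varphi_i\le\Lambda$ and that, for all $z$ and $u'$,
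\begin{equation}\label{eq:smooth}
\Big|\frac{d^{\,l}}{d\tau^l}\,\varphi_i(e^{\tau M_{u'}}z)\Big|\le\Lambda\,\|M_{u'}\|_Q^{\,l},\qquad l=1,2 .
\end{equation}

\subsubsection{Update and termination}

In each round, draw $n=\lceil C\delta^{-4}\log(Bd/\beta)\rceil$ fresh processed points $Z_l$ from the source and $W_l$ from the target. Set
\[
F_i(u')=\frac1n\sum_l\varphi_i(e^{M_{u'}}Z_l),\qquad y_i=\frac1n\sum_l\varphi_i(e^{-M_{\hat s}}W_l).
\]
Given the previous rounds, $F_i(u)$ and $y_i$ are averages of i.i.d.\ copies of the same variable in $[0,\Lambda]$. By Hoeffding's inequality, with probability at least $1-\beta/(2B)$, we have $|F_i(u)-y_i|\le\Lambda\delta^2$ for all $i$, and the fraction of undecided $Z_l$ is within $\varepsilon/4$ of its expectation. We assume this in each of the first $B$ rounds.

If this fraction is at most $\varepsilon/4$, we stop, and \eqref{eq:goal} holds. Otherwise, \eqref{eq:lyap} and \eqref{eq:resp} provide an index $i$ with $F_i(0)-F_i(u_i)\ge\varepsilon\delta/(80d)$. We add to the list the pair
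\[
a=\frac{\nabla F_i(0)}{2\Lambda\delta^2},\qquad b=a\cdot\hat s+\frac{y_i-F_i(0)}{2\Lambda\delta^2},
\]
where the gradient is obtained by differentiating the angles explicitly. Taylor's formula at $u$ and \eqref{eq:smooth} show that $|a\cdot s-b|\le1$, so the new constraint is valid. Taylor's formula at $u_i$ gives
\[
|a\cdot u_i|\ge\frac{\varepsilon}{160\,d\Lambda\delta}-\frac12=2\sqrt B-\frac12\ge\sqrt B .
\]
Hence $a^\top G^{-1}a=B^{-1}\sum_{i'}(a\cdot u_{i'})^2\ge1$, and $\det G$ at least doubles.

On the other hand $\|M_{u'}\|_Q\le2|u'|/r$, so \eqref{eq:smooth} gives $|a|\le1/(r\delta^2)$. As long as the list has at most $B$ elements,
\[
G\preceq\big(\rho^{-2}+Br^{-2}\delta^{-4}\big)I\preceq\rho^{-2}(r\delta)^{-2}I .
\]
Since $G=\rho^{-2}I$ initially, at most $2d\log_2(1/r\delta)$ constraints are added. We have $\log(1/r\delta)\le C\log(d/\varepsilon\gamma)+\frac12\log B$, so $d+2d\log_2(1/r\delta)<B-1$ for $C_1$ large enough. The list therefore never reaches size $B$, and the algorithm stops within $B$ rounds. We halt it after $B$ rounds in any case. The total failure probability is at most $\beta$, and all sample sizes and operation counts are polynomial in $d$, $1/\varepsilon$, $\log(1/\gamma)$ and $\log(1/\beta)$. \qed

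\end{document}
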